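\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}
\usepackage[square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning to Stabilize on a Single Trajectory:\\ How Much of the Stable Part Must Be Learned?}
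\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown linear system can sometimes be stabilized by learning only its unstable part. Existing guarantees assume that the stable part is fast or small, and it has been unclear whether either assumption is needed. Let $\lambda>1$ be the growth rate of the unstable part and $\rho<1$ the decay rate of the stable part. We prove that a stable part of arbitrary gain can be ignored if and only if $\lambda\rho<1$. More generally, the number of its Markov parameters that must be learned, when the others are left uncertain, lies between $j_\star=\lfloor\log\lambda/\log(1/\rho)\rfloor$ and $(2\nu-1)j_\star$, where $\nu$ bounds the controllability and observability indices of the unstable part. These bounds involve neither the dimension nor the gain of the stable part. The upper bound comes from an efficient algorithm that uses noisy outputs on one trajectory and tolerates arbitrarily large nonlinear and time-varying unmodeled dynamics. The lower bound holds for nonlinear controllers that know the unstable part exactly. The threshold persists for time-invariant systems: if $\lambda\rho>1$, every linear time-varying controller designed from the unstable part alone fails on all but an $O(\log^2L/L)$ fraction of the stable parts of gain $L$.
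\end{abstract}

\section{Introduction}

Most guarantees in learning-based control start from a stabilizing controller that is given in advance. Without one, the learner must find it from a single trajectory of an unstable system. In the worst case, the state grows exponentially in the dimension $n$ before the learner succeeds \citep{CH}.

\citet{HWQ} showed how to avoid this blow-up when only $k\ll n$ eigenvalues are unstable. Their learner identifies the unstable part, acts on it once every $\tau$ steps, and lets the stable part decay in between. \citet{ZNQ24} extended the method to noisy and under-actuated systems. Both results carry a spectral condition. With the eigenvalues ordered by modulus, the first needs $|\lambda_1|^2|\lambda_{k+1}|<|\lambda_k|$ and the second needs $|\lambda_1||\lambda_{k+1}|<1$.

There are two views of these conditions. \citet{HWQ} expected theirs to be inessential. \citet{ZNQ25}, who treat partial observations under a small-gain condition on the stable part, suggested that small gain is the fundamental limit of the approach and the reason for the spectral conditions. This leads to the question: \emph{when can the stable part be ignored, and when it cannot, how much of it must be learned?}

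There are two challenges. First, a large stable part dominates the early response to every input, and the learner must separate the unstable part from it without identifying it. Second, a converse must cover every way of scheduling, filtering and adapting the inputs. The small-gain theorem gives no such converse, because a ball in $\cH_\infty$ contains arbitrarily slow systems.

\textbf{Contribution.}
Let the unstable part grow at rate $\lambda$, and let the impulse response of the stable part be at most $L\rho^i$ at lag $i$. We show that the condition $\lambda\rho<1$ of \citet{ZNQ24} is an exact threshold, and that it is the first in a sequence of thresholds $\lambda\rho^{j+1}<1$.
\begin{itemize}
\item If $\lambda\rho^{j+1}<1$, it suffices to learn the unstable part and $j$ blocks of Markov parameters of the stable part (Theorem~\ref{thm:main}). The gain $L$ is arbitrary. Some $j$ always qualifies, so for linear time-invariant (LTI) systems this removes both the spectral and the small-gain conditions.
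\item If $\lambda\rho^{j+1}\ge1$ and $L$ exceeds a constant, no deterministic controller can stabilize with only $j$ Markov parameters (Theorem~\ref{thm:lower}). Strictly above the threshold, randomized controllers fail almost surely (Theorem~\ref{thm:random}).
\item If $\lambda\rho<1$, the least noise amplification of a controller that ignores the stable part is $\Theta(L^\gamma)$, with $\gamma=\log\lambda/\log(1/(\lambda\rho))$. Our learner attains it.
\item If $\lambda\rho>1$, a linear controller designed from the unstable part alone fails on most LTI stable parts of large gain (Theorem~\ref{thm:lti}). Under state feedback, its worst-case blow-up is again exponential in $n$ (Corollary~\ref{cor:blowup}).
\end{itemize}

\textbf{Related Work.} Our results connect learning to stabilize with robust control and with the limits of feedback.

\textit{Learning the unstable part.} The closest works are \citet{HWQ,ZNQ24,ZNQ25}. The $\tau$-hop controller is due to the first, the sufficiency of $|\lambda_1||\lambda_{k+1}|<1$ for fully observed LTI systems to the second, and the use of Hankel matrices at late lags to the third. \citet{TYA} work with the left unstable subspace and several trajectories. That subspace is the orthogonal complement of the stable subspace, so it is information about the stable part, and their result is consistent with our lower bounds.

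\textit{Adaptive control with unmodeled dynamics.} Neglected stable modes can destabilize fixed and adaptive controllers \citep{Balas,Rohrs}. The guarantees developed in response require the neglected dynamics to be small \citep{IS,CGHM}. We require a decay rate and allow any gain.

\textit{Time-varying and nonlinear robust control.} Periodic controllers can improve gain margins and stabilize finite families of plants \citep{KPT}. Pausing between actions is known for delay systems as act-and-wait control \citep{Insperger}. Against unstructured norm balls, however, nonlinear or time-varying controllers give no advantage \citep{PT,SD}. \citet{ZOS} and \citet{SHW} study the role of memory and nonlinearity in stabilizing families of systems. We are not aware of an earlier converse in terms of $\lambda\rho$ for controllers with memory.

\textit{Limits of feedback.} Our nested-interval argument follows the tradition of data-rate theorems \citep{TM} and of \citet{XG}. \citet{DPRZ} prove impossibility results when the observation noise scales with the state; here it scales with past inputs. Our bound for linear controllers uses the subharmonicity idea of \citet{Herman}. A determinant obstruction for memoryless output feedback appears in \citet{Leonov}.

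\section{Problem Formulation}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudoinverse, and $e_l$ for the $l$-th unit vector. Also $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. Appendix~\ref{app:index} lists the main symbols.

The system has input $u_t\in\R^m$, output $y_t\in\R^p$ and unstable state $\xi_t\in\R^k$:
\begin{equation}\label{eq:plant}
\xi_{t+1}=A\xi_t+Bu_t+w_t,\qquad
y_t=C\xi_t+\sum_{i\ge0}\Delta_{t,i}\,u_{t-1-i}+v_t ,
\end{equation}
with $u_t=0$ for $t<0$. We call $(A,B,C)$ the \emph{unstable part} and $\Delta$ the \emph{stable part}. The matrix $\Delta_{t,i}$ is its Markov parameter at lag $i$. For a gain $L\ge1$ and a rate $\rho\in(0,1)$, we assume
\begin{equation}\label{eq:bounds}
\norm{\xi_0},\ \norm{w_t},\ \norm{v_t}\le1,\qquad \norm{\Delta_{t,i}}\le L\rho^i .
\end{equation}
A controller chooses $u_t$ as any function of $y_0,\dots,y_t$. It is deterministic unless we say otherwise. We measure the trajectory by $\Phi_t:=\norm{\xi_t}+\norm{u_t}$.

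\begin{defn}[Stabilizing controller]
Let $\cJ$ be a set of lags. A realization $(\xi_0,w,v,\Delta)$ is \textbf{$\cJ$-admissible} if it satisfies \eqref{eq:bounds} and $\Delta_{t,i}=\Delta_i$ is independent of $t$ for each $i\in\cJ$. A controller is \textbf{$\cJ$-stabilizing} if $\sup_t\Phi_t<\infty$ for every $\cJ$-admissible realization.
\end{defn}

\textbf{Learning part of the stable dynamics.} The parameters in $\cJ$ are constant, so they can be learned. For the others, the controller can rely only on \eqref{eq:bounds}. Thus $|\cJ|$ counts the Markov parameters that the controller is allowed to learn, and an $\emptyset$-stabilizing controller \emph{ignores} the stable part. An LTI stable part is admissible for every $\cJ$.

The model includes nonlinear stable parts. Suppose that along a trajectory
\begin{equation}\label{eq:mask}
\norm{y_t-C\xi_t}\le1+L\sum_{i\notin\cJ}\rho^i\norm{u_{t-1-i}} .
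\end{equation}
Splitting $y_t-C\xi_t$ in proportion to the terms on the right gives $v_t$ and matrices $\Delta_{t,i}$ of rank at most one. These satisfy \eqref{eq:plant} and \eqref{eq:bounds}, with $\Delta_i=0$ for $i\in\cJ$.

\section{Preliminaries}

\subsection{Decomposition of the State Space}\label{sec:decomp}

The fully observed setting of \citet{ZNQ24} is a special case of \eqref{eq:plant}. Consider
\begin{equation}\label{eq:full}
x_{t+1}=\bar Ax_t+\bar Bu_t+\eta_t,\qquad x_t\in\R^n,\qquad \norm{x_0},\norm{\eta_t}\le1 .
\end{equation}
Let $Q_1,Q_2$ be orthonormal bases of the unstable and stable subspaces of $\bar A$. Let $R_1,R_2$ be the corresponding block rows of $[Q_1\ Q_2]^{-1}$. Then $\xi_t=R_1x_t$ and $y_t=x_t$ satisfy \eqref{eq:plant} with
\[
A=R_1\bar AQ_1,\qquad B=R_1\bar B,\qquad C=Q_1,\qquad \Delta_i=\bar A^iQ_2R_2\bar B .
\]
For $\rho\in(|\lambda_{k+1}|,1)$, Gelfand's formula gives $\bar\zeta$ with $\norm{\bar A^iQ_2R_2}\le\bar\zeta\rho^i$. So we can take $L=\max\{1,\bar\zeta\norm{\bar B}\}$. The vectors $\xi_0,w_t,v_t$ have norm at most $(1+\bar\zeta)/(1-\rho)$, and \eqref{eq:bounds} holds after dividing all signals by this number.

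\subsection{$\tau$-hop Control}\label{sec:hop}

For a window length $\nu$, define
\[
\cC=[A^{\nu-1}B\ \cdots\ AB\ \ B],\qquad
\cO=[C^*\ \ (CA)^*\ \cdots\ (CA^{\nu-1})^*]^*,\qquad
\cH_c=\cO A^c\cC .
\]
The \emph{block at offset $c$} of a matrix sequence $(G_i)$ is the $\nu\times\nu$ block matrix with $(a,b)$ entry $G_{c+\nu-1+a-b}$. It involves the lags $c,\dots,c+2\nu-2$. For $G_i=CA^iB$ it equals $\cH_c$, a Hankel matrix with its block columns reversed.

A hop lasts $N=\tau+2\nu$ steps, and hop $s$ starts at time $t_s=t_0+sN$. The controller reads $\nu$ outputs, stacked as $Y_s$. It then applies $\nu$ inputs, stacked as $U_s$, and waits for $\tau$ steps. The input is zero while it reads and waits. With $\tilde\xi_s=\xi_{t_s}$, and $U_s=0$ for $s<0$,
\begin{equation}\label{eq:hop}
\tilde\xi_{s+1}=A^\tau\big(A^{2\nu}\tilde\xi_s+\cC U_s\big)+\tilde w_s,\qquad
Y_s=\cO\tilde\xi_s+\sum_{i\ge1}\cD_{s,i}U_{s-i}+n_s .
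\end{equation}
Here $\tilde w_s$ is the noise accumulated during the hop, and $n_s$ collects the noise in the reading window and the stable response to inputs before $t_0$. The matrix $\cD_{s,i}$ consists of Markov parameters of the stable part at lags $iN-2\nu,\dots,iN-2$. Put
\[
\cJ_j=\bigcup_{i=1}^j\{iN-2\nu,\dots,iN-2\},\qquad |\cJ_j|=(2\nu-1)j .
\]
For a $\cJ_j$-admissible realization and $i\le j$, the matrix $\cD_{s,i}$ does not depend on $s$. It is the block of $(\Delta_l)$ at offset $iN-2\nu$, and we denote it by $\cD_i$.

\section{Main Results}

\subsection{Algorithm}

Algorithm~\ref{alg} has four stages. Its parameters are $j,\nu,\tau$, an amplitude $\alpha$ and a norm bound $\Gamma$. We set $h=(j+1)N$ and $T=2h+2\nu$.

\begin{algorithm}[t]
\caption{Learning a $\tau$-hop controller with $j$ blocks of the stable part}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Stage 1: measure the impulse response.}
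\FOR{$l=1,\dots,m$}
\STATE Apply $\alpha^le_l$ at time $T_l=(l-1)T$, and zero for the next $T-1$ steps.
\STATE For $0\le i\le T-2$, set the $l$-th column of $\hat G_i$ to $\alpha^{-l}y_{T_l+1+i}$.
\ENDFOR
\STATE Let $\hat\cH_c$ be the block of $(\hat G_i)$ at offset $c$, for $0\le c\le2h$.
\STATE \textbf{Stage 2: learn the unstable part by extrapolating backward.}
\STATE $\hat F\leftarrow\arg\min_{\norm F\le\Gamma^2}\norm{F\hat\cH_{2h}-\hat\cH_h}$, and $\bar\cH_c\leftarrow\hat F\hat\cH_{h+c}$ for $0\le c\le h$.
\STATE \textbf{Stage 3: learn $j$ blocks of the stable part.}
\STATE $\hat\cD_i\leftarrow\hat\cH_{iN-2\nu}-\bar\cH_{iN-2\nu}$ for $1\le i\le j$.
\STATE \textbf{Stage 4: construct the controller.}
\STATE $\hat K\leftarrow\arg\min_{\norm K\le\Gamma^2}\norm{\bar\cH_{2\nu}+\bar\cH_0K\bar\cH_0}$.
\STATE From time $t_0=mT$ on, apply $U_s=\hat K\big(Y_s-\sum_{i=1}^j\hat\cD_iU_{s-i}\big)$.
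\end{algorithmic}
\end{algorithm}

\textbf{Stage 1: Measure the impulse response.} Each impulse is large enough to dominate everything before it. At lags $i\ge h$ the stable part has faded, so $\hat G_i\approx CA^iB$. At early lags the stable part may be far larger than $CA^iB$.

\textbf{Stage 2: Learn the unstable part.} The matrix $\cO A^{-h}\cO^\dagger$ maps $\cH_{h+c}$ to $\cH_c$. Its norm does not grow with $h$, because $A$ is unstable. We fit such a map at late lags and use it to recover the early response of the unstable part.

\textbf{Stage 3: Learn $j$ blocks of the stable part.} Subtracting the unstable response from the measured one leaves the stable response. We keep only the lags in $\cJ_j$. For $j=0$ this stage is empty.

\textbf{Stage 4: Construct the controller.} We have $\cH_{2\nu}+\cH_0K\cH_0=\cO(A^{2\nu}+\cC K\cO)\cC$, so $\hat K$ nearly cancels the unstable state in \eqref{eq:hop}. The controller removes the stable response to its last $j$ actions before applying $\hat K$.

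\begin{remark}
Geometrically growing impulses come from \citet{CH}. Unlike the methods of \citet{ZNQ24,ZNQ25}, the algorithm does not truncate a singular value decomposition and does not use $k$. Both minimizations are semidefinite programs.
\end{remark}

\subsection{Stability Guarantee}

\begin{assumption}[Unstable part]\label{as:1}
There are $\lambda>1$, $\kappa\ge1$ and $\nu\ge1$ such that $\norm{A^t}\le\kappa\lambda^t$ and $\norm{A^{-t}}\le\kappa$ for all $t\ge0$, the matrices $\cC$ and $\cO$ have rank $k$, and $\norm B,\norm C,\norm{\cC^\dagger},\norm{\cO^\dagger}\le\kappa$.
\end{assumption}

Every controllable and observable triple with all eigenvalues outside the unit circle satisfies this for some $\kappa$, with $\nu\le k$ and any $\lambda$ above the spectral radius. The learner knows only $\lambda,\rho,L,\kappa,\nu$. When $\lambda\rho^{j+1}<1$, define
\[
\gamma_j=\frac{\log\lambda}{\log\big(1/(\lambda\rho^{j+1})\big)} .
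\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:1}, let $j\ge0$ satisfy $\lambda\rho^{j+1}<1$. Run Algorithm~\ref{alg} with
\[
\Gamma=\frac{10(j+1)m\nu^2\kappa^2\lambda^{2\nu+1}}{(\lambda-1)(1-\rho)},\qquad
\tau=\left\lceil\frac{\log(L\Gamma^{15})}{\log(1/(\lambda\rho^{j+1}))}\right\rceil,\qquad
\alpha=\Gamma^{17}\lambda^{2T+\tau}.
\]
Learning ends after $mT=O(m\nu+m\log(m\kappa L))$ steps, and for every $\cJ_j$-admissible realization,
\[
\sup_t\Phi_t\le\alpha^{m+1}=\exp\big(O(m\nu+m\log(m\kappa L))\big),\qquad
\limsup_{t\to\infty}\Phi_t\le\lambda\,\Gamma^{10+15\gamma_j}L^{\gamma_j}.
\]
The constants in $O(\cdot)$ depend only on $\lambda$, $\rho$ and $j$.
\end{theorem}

Since $\norm{y_t}\le1+(\kappa+L/(1-\rho))\sup_s\Phi_s$, the theorem also bounds the full state of \eqref{eq:full}. In that setting it needs no condition on $|\lambda_1||\lambda_{k+1}|$, no diagonalizability and no assumption on the noise distribution. The dimension $n$ does not appear. The constant $\kappa$ can be large for under-actuated systems, and we do not claim that the transient bound is optimal.

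\subsection{Lower Bounds}

The lower bounds hold for each fixed unstable part, and the controller may know it exactly.

\begin{assumption}[Exact growth rate]\label{as:2}
Assumption~\ref{as:1} holds with $\lambda$ equal to the spectral radius of $A$.
\end{assumption}

This choice of $\lambda$ is possible whenever $A$ is diagonalizable. Let $r_j=(\lambda\rho^{j+1})^{1/(j+2)}$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:2}, there is $L_0$, depending only on the unstable part and $\kappa$, with the following property. Let $L\ge L_0$, let $\cJ$ be any set of at most $j$ lags, and fix any deterministic controller. Each of the following holds for some $\cJ$-admissible realization with $\Delta_i=0$ on $\cJ$.
\begin{enumerate}
\item[(a)] If $\lambda\rho^{j+1}\ge1$, then $\limsup_t\Phi_t=\infty$.
\item[(b)] If $\lambda\rho^{j+1}>1$, then $\limsup_t\Phi_t^{1/t}\ge r_j$.
\item[(c)] If $\lambda\rho^{j+1}<1$, then $\limsup_t\Phi_t\ge\dfrac{1-\lambda^{-1/(j+1)}}{3L_0}\,(L/L_0)^{\gamma_j}$.
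\end{enumerate}
\end{theorem}

The least $j$ with $\lambda\rho^{j+1}<1$ is $j_\star=\lfloor\log\lambda/\log(1/\rho)\rfloor$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore answer the question of the introduction.

\begin{corollary}\label{cor:stair}
Under Assumption~\ref{as:2}, for every $L\ge L_0$,
\[
j_\star\ \le\ \min\{|\cJ|:\text{ a $\cJ$-stabilizing controller exists}\}\ \le\ (2\nu-1)j_\star .
\]
In particular, the stable part can be ignored if and only if $\lambda\rho<1$. In that case the best ultimate bound of a controller that ignores it is $\Theta(L^{\gamma_0})$ as $L\to\infty$, whether or not the unstable part is known.
\end{corollary}

The count is exact when $\nu=1$, which includes the fully actuated setting of \citet{HWQ}. The next theorem shows that randomization does not move the thresholds.

\begin{theorem}\label{thm:random}
Under Assumption~\ref{as:2}, let $1<r<r_j$. For all sufficiently large $L$ there are a random initial state and a causal stable part, driven by the inputs and by i.i.d.\ uniform noise, with the following properties. The bound \eqref{eq:mask} holds for every $\cJ$ with $|\cJ|\le j$. For every randomized controller, $\sup_tr^{-t}\Phi_t=\infty$ almost surely.
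\end{theorem}

These two theorems use stable parts that vary with time. The first threshold also holds for LTI stable parts, if the controller is linear and so does not adapt. A \emph{linear controller} has the form $u_t=\sum_{s\le t}K_{t,s}y_s$ with arbitrary real matrices. This includes all $\tau$-hop, periodic and dynamic linear controllers. Given an LTI stable part, let $J_t$ be the largest value of $\max_{s\le t}\Phi_s$ over $\norm{\xi_0}\le1$ and $\norm{v_s}\le1$, with $w=0$.

\begin{theorem}\label{thm:lti}
Under Assumption~\ref{as:2}, let $1<r<\sqrt{\lambda\rho}$. Draw an LTI stable part $\Delta_i=L\rho^iZ_i/\sqrt{mp}$, where all entries of all $Z_i$ are independent and uniform on $[-1,1]$. There is $c$, depending only on $(A,B,C)$, $\rho$ and $r$, such that for all $L\ge8$, all $t\ge1$ and every linear controller,
\[
\Prob\big(J_t\le r^t/c\big)\le\frac{c\log^2L}{L}.
\]
In particular, the controller stabilizes the system with probability at most $c\log^2L/L$.
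\end{theorem}

Fix the unstable part, and ask for a list of linear controllers that contains a stabilizer for each LTI stable part of gain $L$. If $\lambda\rho<1$, one controller suffices. If $\lambda\rho>1$, at least $L/(c\log^2L)$ are needed and $L^{O(1)}$ suffice (Remark~\ref{rem:bits}). So the information that a linear controller must carry about the stable part jumps from zero to $\Theta(\log L)$ bits.

\begin{corollary}\label{cor:blowup}
Let $\rho<1<r<\sqrt{\lambda\rho}$. There is $c=c(\lambda,\rho,r)$ such that, for each $n\ge4$, some family of single-input systems \eqref{eq:full} has the following properties. All members have the unstable part $(\lambda,1,e_1)$ and satisfy $\norm{\bar A},\norm{\bar B},\bar\zeta\le c$. For every linear state-feedback controller, some member, initial state and noise sequence give $\max_{t\le n}\norm{x_t}\ge r^n/c$.
\end{corollary}

Two questions remain open: the exact count in Corollary~\ref{cor:stair} when $\nu>1$ and $j_\star\ge1$, and the analogue of Theorem~\ref{thm:lti} for the thresholds with $j\ge1$.

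\section{Proof Outline}

\textbf{Proof Structure.} There are four steps. Step 1 bounds the estimation errors, and Step 2 deduces Theorem~\ref{thm:main}. Step 3 finds a quantity that no controller can shrink, which gives Theorems~\ref{thm:lower} and~\ref{thm:random}. Step 4 replaces that quantity by a determinant to prove Theorem~\ref{thm:lti}.

\textbf{Overview of Step 1.} Put $\epsilon=\Gamma^{-15}\lambda^{-\tau}$. The choice of $\tau$ gives $L\rho^{(j+1)\tau}\le\epsilon$, so late lags are measured with error of order $\epsilon$. Backward extrapolation loses only a power of $\Gamma$.

\begin{proposition}\label{prop:est}
Under the premise of Theorem~\ref{thm:main}, we have $\norm{\xi_t}\le\Gamma\lambda^T\alpha^m$ for $t\le mT$, and
\[
\norm{\hat\cD_i-\cD_i}\le\Gamma^6\epsilon\quad(1\le i\le j),\qquad
\norm{A^{2\nu}+\cC\hat K\cO}\le\Gamma^{11}\epsilon .
\]
\end{proposition}

The proof is in Appendix~\ref{app:est}.

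\textbf{Overview of Step 2.} After the subtraction in Stage 4, the remaining stable response comes mainly from actions at least $j+1$ hops old. It is at most of order $L\rho^{(j+1)\tau}$ times their size. The next wait amplifies this error by $\lambda^\tau$, so the loop gain is of order $L(\lambda\rho^{j+1})^\tau$. Appendix~\ref{app:main} gives the details.

\textbf{Overview of Step 3.} Take $j=0$ first. To cancel a large state, the controller needs a large input, and the stable response to this input then hides the unstable state. While the controller waits, that response decays like $\rho^t$ and its uncertainty about the state grows like $\lambda^t$. We show that neither acting nor measuring can make the product of uncertainty and size grow more slowly than $(\lambda\rho)^t$.

For general $j$ we distribute the past inputs among $j+1$ bins. Knowledge of $j$ lags affects at most $j$ bins, so the smallest bin is always available to hide the state. Given $\beta>1>\varrho>0$, $\eta>0$ and numbers $a_t\ge0$, define bins $b_{t,0},\dots,b_{t,j}$ as follows. All start at $\eta$. From time $t$ to $t+1$, multiply each by $\varrho$ and then add $a_t/(\beta-1)$ to a smallest one. Set
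\begin{equation}\label{eq:bins}
\sigma_t=\min_lb_{t,l},\qquad \delta_0=\eta,\qquad \delta_{t+1}=\min\{\beta\delta_t,\sigma_{t+1}\}.
\end{equation}
In the applications, $a_t$ is the size of the input, $\delta_t$ is the uncertainty, and $X_t$ below is the size of the state.

\begin{lemma}\label{lem:volume}
Let $X_t\ge0$ satisfy $X_{t+1}\ge\beta X_t-a_t$, and put
\[
V_t=\delta_t\,\max\{X_t/\sigma_t,1\}\prod_{l=0}^jb_{t,l}.
\]
Then $V_{t+1}\ge\varrho^{j+2}V_t$. If $X_{t+1}\ge\beta\delta_t$, then $V_{t+1}\ge\beta\varrho^{j+1}V_t$.
\end{lemma}

In Appendix~\ref{app:lower}, an adversary enforces $X_{t+1}\ge\beta\delta_t$ at every step. In Appendix~\ref{app:random}, random noise enforces it at most steps.

\textbf{Overview of Step 4.} Add to the stable part a negated copy of the dominant unstable mode, with its pole moved to $\mu$. Consider the $2\times2$ determinant of the closed-loop map on the mode and its copy over $t$ steps. It has degree at most $t$ in $\mu$. At $\mu=\lambda_1$ the two modes cancel in the output, and the determinant equals $\lambda_1^{2t}$ for every linear controller. Its geometric mean over $|\mu|=\varrho$, under a Poisson measure, is therefore at least $(\lambda\varrho)^t$. Finally, adding one mode barely changes a random stable part of large gain. Appendix~\ref{app:lti} makes this precise.

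\section{Numerical Example}

For $A=\lambda$ and $B=C=1$, the thresholds can be checked in closed form. Suppose the controller knows $\lambda$ and the Markov parameters at lags $\tau-1,\dots,j\tau-1$. Every $\tau$ steps it subtracts their contribution from $y_t$ and applies $-\lambda$ times the result. Let $\tilde u_s$ be its $s$-th input and $d_s$ the remaining stable response. Up to bounded noise terms,
\[
\tilde u_s=\lambda^{\tau+1}d_{s-1}-\lambda d_s,\qquad |d_s|\le L\sum_{i>j}\rho^{i\tau-1}|\tilde u_{s-i}| .
\]
Hence, for $r\ge1$, all signals are $O(r^t)$ whenever
\begin{equation}\label{eq:scalar}
\frac{\lambda L}{\rho}\Big(1+(\lambda/r)^\tau\Big)\frac{(\rho/r)^{(j+1)\tau}}{1-(\rho/r)^\tau}<1 .
\end{equation}
This holds for large $\tau$ if $r>r_j$, so the rate in Theorem~\ref{thm:lower}(b) cannot be improved. The table evaluates \eqref{eq:scalar} for $\lambda=2$, $L=1000$, $r=1$ and $j=j_\star$.
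\begin{center}
\begin{tabular}{lccc}
\toprule
Decay rate $\rho$ & $0.25$ & $0.5$ & $0.75$\\
\midrule
Markov parameters needed, $j_\star$ & $0$ & $1$ & $2$\\
Least $\tau$ satisfying \eqref{eq:scalar} & $13$ & $12$ & $47$\\
\bottomrule
\end{tabular}
\end{center}
For this system, Appendix~\ref{app:lower} gives $L_0=1$. With $\rho=0.49$, a stable part of any given gain can be ignored. With $\rho=0.5$, no deterministic controller can ignore a stable part of gain $1$.

\begin{thebibliography}{99}\small
\bibitem[Balas(1978)]{Balas} M.~J. Balas. Feedback control of flexible systems. \emph{IEEE Trans. Automatic Control}, 23, 1978.
\bibitem[Chen and Hazan(2021)]{CH} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem[Chen et~al.(2021)]{CGHM} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
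\bibitem[Ding et~al.(2019)]{DPRZ} J.~Ding, Y.~Peres, G.~Ranade, and A.~Zhai. When multiplicative noise stymies control. \emph{Annals of Applied Probability}, 29, 2019.
\bibitem[Herman(1983)]{Herman} M.~R. Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.}, 58, 1983.
\bibitem[Hu et~al.(2022)]{HWQ} Y.~Hu, A.~Wierman, and G.~Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.
\bibitem[Insperger(2006)]{Insperger} T.~Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. \emph{IEEE Trans. Control Systems Technology}, 14, 2006.
\bibitem[Ioannou and Sun(1996)]{IS} P.~A. Ioannou and J.~Sun. \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem[Khargonekar et~al.(1985)]{KPT} P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Trans. Automatic Control}, 30, 1985.
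\bibitem[Leonov(2002)]{Leonov} G.~A. Leonov. The Brockett problem for linear discrete control systems. \emph{Automation and Remote Control}, 63, 2002.
\bibitem[Poolla and Ting(1987)]{PT} K.~Poolla and T.~Ting. Nonlinear time-varying controllers for robust stabilization. \emph{IEEE Trans. Automatic Control}, 32, 1987.
\bibitem[Rohrs et~al.(1985)]{Rohrs} C.~E. Rohrs, L.~Valavani, M.~Athans, and G.~Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. \emph{IEEE Trans. Automatic Control}, 30, 1985.
\bibitem[Shakouri et~al.(2026)]{SHW} A.~Shakouri, M.~Heidema, and H.~J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.
\bibitem[Shamma and Dahleh(1991)]{SD} J.~S. Shamma and M.~A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. \emph{IEEE Trans. Automatic Control}, 36, 1991.
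\bibitem[Tatikonda and Mitter(2004)]{TM} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automatic Control}, 49, 2004.
\bibitem[Toso et~al.(2025)]{TYA} L.~F. Toso, L.~Ye, and J.~Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348, 2025.
\bibitem[Xie and Guo(2000)]{XG} L.-L. Xie and L.~Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automatic Control}, 45, 2000.
\bibitem[Zeng et~al.(2026)]{ZOS} X.~Zeng, N.~Ozay, and M.~Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.
\bibitem[Zhang et~al.(2024)]{ZNQ24} Z.~Zhang, Y.~Nakahira, and G.~Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234, 2024.
\bibitem[Zhang et~al.(2025)]{ZNQ25} Z.~Zhang, Y.~Nakahira, and G.~Qu. Stabilizing linear systems under partial observability: Sample complexity and fundamental limits. arXiv:2503.16756, 2025.
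\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:est}}\label{app:est}

By the definition of $\Gamma$, each of
\[
j+1,\qquad m\nu,\qquad \frac{\nu}{1-\rho},\qquad \nu^2\kappa^2\lambda^{2\nu},\qquad \frac{\kappa^2\lambda^{2\nu}}{\lambda-1}
\]
is at most $\Gamma/10$. In particular $\Gamma\ge10$ and $\norm\cC,\norm\cO\le\Gamma$. We also use $\alpha\epsilon=\Gamma^2\lambda^{2T}$ and $L\rho^i\le\epsilon$ for $i\ge(j+1)\tau$.

\textbf{Stage 1.} We show by induction that $\norm{\xi_{T_l}}\le\Gamma\lambda^T\alpha^{l-1}$. This holds for $l=1$. If it holds for $l$, then $\norm{\xi_{T_l}}\le\alpha^l$, and for $T_l\le t\le T_l+T$,
\[
\norm{\xi_t}\le\kappa\lambda^T\alpha^l+\kappa^2\lambda^T\alpha^l+\frac{\kappa\lambda^T}{\lambda-1}\le\Gamma\lambda^T\alpha^l .
\]
This completes the induction and proves the first claim.

Let $t=T_l+1+i$ with $0\le i\le T-2$. The difference $y_t-\alpha^l(CA^iB+\Delta_{t,i})e_l$ comes from $\xi_{T_l}$, the process noise, $v_t$, and the stable response to earlier impulses. Its norm is at most
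\[
\kappa^2\lambda^T\cdot\Gamma\lambda^T\alpha^{l-1}+\frac{\kappa^2\lambda^T}{\lambda-1}+1+mL\rho^T\alpha^{l-1}\le\Gamma^2\lambda^{2T}\alpha^{l-1}=\epsilon\alpha^l .
\]
Hence $\norm{\hat G_i-CA^iB}\le2\sqrt m\,\epsilon$ for $i\ge h$, and $\norm{\hat G_i-CA^iB-\Delta_i}\le\sqrt m\,\epsilon$ for $i\in\cJ_j$. The norm of a $\nu\times\nu$ block matrix is at most $\nu$ times the largest norm of its entries. So
\begin{equation}\label{eq:hankel}
\norm{\hat\cH_c-\cH_c}\le\Gamma\epsilon\quad(h\le c\le2h),\qquad
\norm{\hat\cH_{iN-2\nu}-\cH_{iN-2\nu}-\cD_i}\le\Gamma\epsilon\quad(1\le i\le j).
\end{equation}

\textbf{Stage 2.} The matrix $F^\star=\cO A^{-h}\cO^\dagger$ has norm at most $\Gamma^2$ and satisfies $F^\star\cH_{2h}=\cH_h$. For $\norm F\le\Gamma^2$, replacing $\hat\cH$ by $\cH$ changes the objective by at most $2\Gamma^3\epsilon$. Therefore $\norm{\hat F\cH_{2h}-\cH_h}\le4\Gamma^3\epsilon$. Since $\cC\cC^\dagger=I$, for $0\le c\le h$ we have
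\[
\hat F\cH_{h+c}-\cH_c=(\hat F\cH_{2h}-\cH_h)\,\cC^\dagger A^{c-h}\cC,\qquad \norm{\cC^\dagger A^{c-h}\cC}\le\Gamma^2 .
\]
Together with \eqref{eq:hankel}, this gives
\begin{equation}\label{eq:back}
\norm{\bar\cH_c-\cH_c}\le4\Gamma^5\epsilon+\Gamma^3\epsilon\le\tfrac12\Gamma^6\epsilon\qquad(0\le c\le h).
\end{equation}

\textbf{Stage 3.} Adding \eqref{eq:back} to the second bound in \eqref{eq:hankel} gives $\norm{\hat\cD_i-\cD_i}\le\Gamma^6\epsilon$.

\textbf{Stage 4.} The matrix $K^\star=-\cC^\dagger A^{2\nu}\cO^\dagger$ has norm at most $\Gamma^2$ and satisfies $A^{2\nu}+\cC K^\star\cO=0$. Put $\epsilon_1=\Gamma^6\epsilon\le1$, and note that $\norm{\cH_0}\le\Gamma^2$. For $\norm K\le\Gamma^2$, replacing $\bar\cH$ by $\cH$ changes the objective by at most
\[
\epsilon_1+\Gamma^2(2\Gamma^2\epsilon_1+\epsilon_1^2)\le3\Gamma^{10}\epsilon .
\]
Thus $\norm{\cO(A^{2\nu}+\cC\hat K\cO)\cC}\le6\Gamma^{10}\epsilon$. Multiplying by $\cO^\dagger$ and $\cC^\dagger$ gives $\norm{A^{2\nu}+\cC\hat K\cO}\le6\kappa^2\Gamma^{10}\epsilon\le\Gamma^{11}\epsilon$. \qed

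\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In \eqref{eq:hop} we have $\norm{\tilde w_s}\le\kappa\lambda^N/(\lambda-1)\le\Gamma\lambda^\tau$. At hop $s$, the impulses of Stage 1 have lag at least $T-1+sN$. Hence
\[
\norm{n_s}\le\sqrt\nu\big(1+\nu\kappa^2\lambda^\nu+mL\rho^{T-1+sN}\alpha^m\big)\le\Gamma(1+\rho^s\alpha^m).
\]
Write $U_s=\hat K(\cO\tilde\xi_s+d_s)$, where
\[
d_s=n_s+\sum_{i\le j}(\cD_i-\hat\cD_i)U_{s-i}+\sum_{i>j}\cD_{s,i}U_{s-i}.
\]
Put $g_i=\Gamma^6\epsilon$ for $i\le j$ and $g_i=\nu L\rho^{iN-2\nu}$ for $i>j$. Since $(j+1)N-2\nu\ge(j+1)\tau$,
\[
\sum_{i\ge1}g_i\le j\Gamma^6\epsilon+\frac{\nu\epsilon}{1-\rho}\le\Gamma^7\epsilon .
\]
Proposition~\ref{prop:est} and \eqref{eq:hop} give
\begin{equation}\label{eq:loop}
\begin{gathered}
\norm{d_s}\le\norm{n_s}+\sum_{i\ge1}g_i\norm{U_{s-i}},\qquad
\norm{U_s}\le\Gamma^3\big(\norm{\tilde\xi_s}+\norm{d_s}\big),\\
\norm{\tilde\xi_{s+1}}\le\lambda^\tau\big(\Gamma^{12}\epsilon\norm{\tilde\xi_s}+\Gamma^4\norm{d_s}+\Gamma\big).
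\end{gathered}
\end{equation}
Let $\mathsf X,\mathsf D,\mathsf U,\mathsf N$ be the maxima of $\norm{\tilde\xi_s},\norm{d_s},\norm{U_s},\norm{n_s}$ over $0\le s\le S$. The first two inequalities give $\mathsf D\le\mathsf N+\Gamma^{10}\epsilon(\mathsf X+\mathsf D)$, so $\mathsf D\le2\mathsf N+2\Gamma^{10}\epsilon\mathsf X$. Substitute this in the third. The coefficient of $\mathsf X$ becomes
\[
\lambda^\tau\epsilon(\Gamma^{12}+2\Gamma^{14})=\Gamma^{-3}+2\Gamma^{-1}\le\tfrac12 ,
\]
and therefore
\begin{equation}\label{eq:X}
\mathsf X\le2\norm{\tilde\xi_0}+\lambda^\tau(4\Gamma^4\mathsf N+2\Gamma).
\end{equation}
For times inside a hop, run \eqref{eq:plant} backward from $t_{s+1}$. Using $\norm{A^{-t}}\le\kappa$ and $N\le\lambda^N/(\lambda-1)\le\Gamma\lambda^\tau$, we get for $t_s\le t<t_{s+1}$
\begin{equation}\label{eq:inside}
\Phi_t\le\kappa\big(\norm{\tilde\xi_{s+1}}+\kappa\sqrt\nu\norm{U_s}+N\big)+\norm{U_s}
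\le\Gamma\big(\norm{\tilde\xi_{s+1}}+\norm{U_s}+\Gamma\lambda^\tau\big).
\end{equation}

\textbf{Transient.} Let $M=\lambda^T\alpha^m$. We have $\norm{\tilde\xi_0}\le\Gamma M$ and $\mathsf N\le2\Gamma\alpha^m$. So $\mathsf X\le\Gamma^6M$, $\mathsf D\le6\Gamma M$ and $\mathsf U\le2\Gamma^9M$ for every $S$. By \eqref{eq:inside}, $\Phi_t\le\Gamma^{11}M\le\alpha^{m+1}$ for $t\ge t_0$. Proposition~\ref{prop:est} gives the same bound for $t<t_0$.

\textbf{Ultimate bound.} All sequences are bounded and $(g_i)$ is summable, so we may take upper limits in \eqref{eq:loop}. Let the same letters now denote upper limits. Then $\mathsf N\le\Gamma$, and \eqref{eq:X} holds without its first term. Hence $\mathsf X\le5\Gamma^5\lambda^\tau$, $\mathsf D\le3\Gamma$ and $\mathsf U\le6\Gamma^8\lambda^\tau$. By \eqref{eq:inside}, $\limsup_t\Phi_t\le\Gamma^{10}\lambda^\tau$. Finally, $\lambda^\tau\le\lambda(L\Gamma^{15})^{\gamma_j}$, and each of $\tau$, $T$ and $\log\alpha$ is $O(\nu+\log(m\kappa L))$. \qed

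\begin{remark}\label{rem:bits}
The proof uses only $\norm{\hat K}\le\Gamma^2$ and the bounds of Proposition~\ref{prop:est}. It therefore applies to the linear controller that starts at $t_0=0$, uses $K^\star$, and uses any $\hat\cD_i$ within $\Gamma^6\epsilon$ of $\cD_i$. For $j=0$ this is a single controller. For $j\ge1$, the entries of $\cD_i$ are at most $L$ in size and $1/\epsilon=O(L^{\gamma_j})$. Rounding them to a grid gives a list of $L^{O(1)}$ controllers, for a fixed unstable part and fixed $\rho$.
\end{remark}

\section{Proofs of Lemma~\ref{lem:volume} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\sigma'=\varrho\sigma_t+a_t/(\beta-1)$ be the new value of the bin that receives the input. Then $\varrho\sigma_t\le\sigma_{t+1}\le\sigma'$. Since $\delta_t\le\sigma_t$, we also have $\delta_{t+1}\ge\varrho\delta_t$. The product of the bins is multiplied by $\varrho^j\sigma'/\sigma_t$, so
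\[
\frac{V_{t+1}}{V_t}=\frac{\varrho^j\,Q}{\delta_t\max\{X_t,\sigma_t\}},\qquad
Q:=\delta_{t+1}\max\{X_{t+1},\sigma_{t+1}\}\frac{\sigma'}{\sigma_{t+1}} .
\]
If $a_t\le(\beta-1)X_t$, then $X_{t+1}\ge X_t$. Otherwise $\sigma'\ge X_t$. In both cases
\[
Q\ge\delta_{t+1}\max\{X_{t+1},\sigma'\}\ge\delta_{t+1}\,\varrho\max\{X_t,\sigma_t\}.
\]
This proves the first claim, and the second when $\delta_{t+1}=\beta\delta_t$.

It remains to treat $\delta_{t+1}=\sigma_{t+1}$ with $X_{t+1}\ge\beta\delta_t$. Then $Q\ge X_{t+1}\sigma'\ge\beta\varrho\,\delta_t\sigma_t$. Also
\[
X_{t+1}\sigma'\ge\varrho\delta_tX_{t+1}+\frac{\beta\delta_ta_t}{\beta-1}
\ge\varrho\delta_t(\beta X_t-a_t)+\delta_ta_t\ge\beta\varrho\,\delta_tX_t .
\]
So $Q\ge\beta\varrho\,\delta_t\max\{X_t,\sigma_t\}$, as required.
\end{proof}

We need two more facts about the bins. If $|\cJ|\le j$, some bin contains none of the inputs $a_{t-1-i}$ with $i\in\cJ$. With $a_t=0$ for $t<0$, this gives the first inequality below. The second follows from $\delta_t\le\sigma_t$.
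\begin{equation}\label{eq:facts}
\sigma_t\le\eta+\frac1{\beta-1}\sum_{i\notin\cJ}\varrho^ia_{t-1-i},\qquad
V_t\le\max\{X_t,b_{t,0},\dots,b_{t,j}\}^{j+2}.
\end{equation}

\textbf{The dominant mode.} Let $\lambda_1$ be an eigenvalue of $A$ with $|\lambda_1|=\lambda$. It is semisimple because $\norm{A^t}\le\kappa\lambda^t$. So there are vectors with $Aq=\lambda_1q$, $\ell^*A=\lambda_1\ell^*$ and $\ell^*q=1$. If $\lambda_1$ is real, take them real and put $q_0=q$. Otherwise put $q_0=q+\bar q$, and note that $\ell^*\bar q=0$. In both cases $q_0$ is real, $\ell^*A^tq_0=\lambda_1^t$, and $\norm{CA^tq_0}\le c_0\lambda^t$ with $c_0=\kappa^2\norm{q_0}$. Set
\[
\eta=\frac1{2c_0},\qquad L_0=\frac{c_0\norm{\ell^*B}}{\lambda-1}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a trajectory that satisfies \eqref{eq:mask}. The controller is deterministic, so the resulting realization reproduces this trajectory when it is fixed in advance.

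\textbf{One round.} Fix $\varrho\in(0,1)$, and count time from the start of the round. The adversary adds $\theta q_0$ to the state, for some $\theta\in I_0=[-\eta,\eta]$ to be chosen later. It does so through $\xi_0$ in the first round, and through the preceding process noise in later rounds. All other process noise is zero. Given the inputs, the state is $\xi_t(\theta)=\xi_t(0)+\theta A^tq_0$.

Run the bins with $\beta=\lambda$ and $a_t=|\ell^*Bu_t|$. The adversary keeps a closed interval $I_t$ with midpoint $\theta_t$ and half-length $\lambda^{-t}\delta_t$, and shows the output $y_t=C\xi_t(\theta_t)$. After $u_t$ is chosen, the convex function $\theta\mapsto|\ell^*\xi_{t+1}(\theta)|$ attains its maximum over $I_t$ at an endpoint. Let $I_{t+1}\subseteq I_t$ be the interval of the required length that contains this endpoint. It exists because $\delta_{t+1}\le\lambda\delta_t$.

Put $X_t=\max_{\theta\in I_t}|\ell^*\xi_t(\theta)|$. By construction, $X_{t+1}$ is also the maximum of $|\ell^*\xi_{t+1}|$ over $I_t$, so $X_{t+1}\ge\lambda X_t-a_t$. The values of $\ell^*\xi_{t+1}$ at the endpoints of $I_t$ are at distance $2\lambda\delta_t$, so $X_{t+1}\ge\lambda\delta_t$. Lemma~\ref{lem:volume} gives
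\begin{equation}\label{eq:grow}
V_t\ge\eta^{j+2}(\lambda\varrho^{j+1})^t .
\end{equation}
For every $\theta\in I_t$ we have $X_t\le|\ell^*\xi_t(\theta)|+2\sigma_t$. By \eqref{eq:facts}, we also have
\begin{equation}\label{eq:adm}
\norm{y_t-C\xi_t(\theta)}\le c_0\sigma_t\le\frac12+L_0\sum_{i\notin\cJ,\ i<t}\varrho^i\norm{u_{t-1-i}} .
\end{equation}

\textbf{Part (b).} Play one infinite round with $\varrho=\rho$, and take $\theta\in\bigcap_tI_t$. Then \eqref{eq:adm} implies \eqref{eq:mask}. Suppose $\Phi_t=O(r^t)$ with $r\ge1$. Then the bins and $X_t$ are $O(r^t)$, and \eqref{eq:facts} and \eqref{eq:grow} force $r\ge r_j$.

\textbf{Parts (a) and (c).} While the inputs are bounded, the noise $v_t$ can imitate a slower stable part. Let
\[
\varrho_0=\lambda^{-1/(j+1)},\qquad S(\varrho)=\sum_{i\ge0}(L_0\varrho^i-L\rho^i)^+ .
\]
Take any $M>0$ with $2MS(\varrho_0)<1$. By continuity, there is $\varrho\in(\varrho_0,1)$ with $2MS(\varrho)<1$. Play a round with this $\varrho$ until the first time $t$ at which $\norm{\xi_t(\theta_t)}+\norm{u_t}>M$. Such a time exists. Otherwise the bins and $X_t$ would be bounded, contradicting \eqref{eq:grow} since $\lambda\varrho^{j+1}>1$.

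At that time, set $\theta=\theta_t$, so that $\Phi_t>M$. All earlier inputs of the round have norm at most $M$. Throughout the round, the right side of \eqref{eq:adm} is therefore at most
\[
\tfrac12+MS(\varrho)+L\sum_{i\notin\cJ}\rho^i\norm{u_{t-1-i}},
\]
which gives \eqref{eq:mask}. Start the next round at time $t+1$, using $w_t$, and repeat forever.

If $\lambda\rho^{j+1}\ge1$, then $\rho\ge\varrho_0$ and $S(\varrho_0)=0$. Letting $M\to\infty$ over the rounds proves (a). If $\lambda\rho^{j+1}<1$, then $\rho<\varrho_0$ and $\gamma_j=\log(1/\varrho_0)/\log(\varrho_0/\rho)$. A term of $S(\varrho_0)$ is nonzero only if $(\varrho_0/\rho)^i>L/L_0$, that is, $\varrho_0^i<(L/L_0)^{-\gamma_j}$. Hence $S(\varrho_0)\le L_0(L/L_0)^{-\gamma_j}/(1-\varrho_0)$, and the bound in (c) is a valid choice of $M$ in every round.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

\textbf{Construction.} Keep $q_0,\ell,c_0,\eta$ from Appendix~\ref{app:lower}. Choose $\beta\in(1,\lambda)$, and then $\vartheta>0$, so that
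\begin{equation}\label{eq:choice}
\beta\rho^{j+1}(\rho/\beta)^{\vartheta'}>r^{j+2},\qquad \vartheta':=\vartheta\Big(2+\frac{\lambda}{\lambda-\beta}\Big).
\end{equation}
Run the bins with this $\beta$, with $\varrho=\rho$, and with $a_t=\vartheta^{-2}|\ell^*Bu_t|$. Let $\theta$ be uniform on $[-\eta,\eta]$ and let $Z_0,Z_1,\dots$ be uniform on $[-1,1]$. Take these variables and the controller's random seed to be independent. Set
\[
\xi_0=\theta q_0,\qquad w_t=0,\qquad y_t=C\xi_t+\lambda^{-t}\sigma_tZ_t\,CA^tq_0 .
\]
By \eqref{eq:facts}, the bound \eqref{eq:mask} holds once $L\ge c_0\norm{\ell^*B}/(\vartheta^2(\beta-1))$.

The sequence $X_t=\vartheta^{-2}|\ell^*\xi_t|$ satisfies $X_{t+1}\ge\beta X_t-a_t$. Let $\mathcal B_t$ be the event $X_{t+1}<\beta\delta_t$, and put $\phi=\liminf_t\frac1t\sum_{s<t}\mathbf 1_{\mathcal B_s}$. Lemma~\ref{lem:volume} gives
\begin{equation}\label{eq:freq}
\limsup_tV_t^{1/t}\ge\beta\rho^{j+1}(\rho/\beta)^{\phi}.
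\end{equation}

\textbf{The posterior.} Let $o_t=\theta+\lambda^{-t}\sigma_tZ_t$, and let $\cF_t$ be generated by the seed and $o_0,\dots,o_t$. The output $y_t$ is a function of $o_t$ and earlier inputs. So $y_t$, $u_t$ and $\sigma_{t+1}$ are $\cF_t$-measurable. The likelihood of $o_0,\dots,o_t$ is constant in $\theta$ on
\[
I_t=[-\eta,\eta]\cap\bigcap_{s\le t}\big[o_s-\lambda^{-s}\sigma_s,\ o_s+\lambda^{-s}\sigma_s\big]
\]
and vanishes on the rest of $[-\eta,\eta]$. Hence, given $\cF_t$, the parameter $\theta$ is uniform on $I_t$.

\textbf{Bad steps are rare.} Let $\mathcal N_t$ be the event $|I_t|<\vartheta\lambda^{-t}\delta_t$. The number $\ell^*\xi_{t+1}-\lambda_1^{t+1}\theta$ is $\cF_t$-measurable. So $\mathcal B_t$ confines $\theta$ to an $\cF_t$-measurable interval of length at most $2\vartheta^2\lambda^{-t}\delta_t$, and
\[
\Prob(\mathcal B_t\setminus\mathcal N_t\mid\cF_t)\le2\vartheta .
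\]
The distance from $\theta$ to the right end of $I_t$ is the minimum of $\eta-\theta$ and the numbers $\lambda^{-s}\sigma_s(1+Z_s)$, $s\le t$. Also $\delta_t\le\beta^{t-s}\sigma_s$ and $\sigma_0=\eta$. Thus $\mathcal N_t$ implies
\[
1-\theta/\eta<\vartheta(\beta/\lambda)^t\qquad\text{or}\qquad 1+Z_s<\vartheta(\beta/\lambda)^{t-s}\ \text{ for some }s\le t .
\]
Fix $t'$ and $H\in\cF_{t'}$. The first alternative, and those with $s\le t'$, have probability tending to zero as $t\to\infty$. Those with $s>t'$ are independent of $H$, and their probabilities sum to at most $\vartheta\lambda/(\lambda-\beta)$. Therefore $\limsup_t\Prob(\mathcal B_t\cap H)\le\vartheta'\Prob(H)$. Fatou's lemma gives $\E[\phi\mathbf 1_H]\le\vartheta'\Prob(H)$. By the monotone class theorem, this holds for all $H$ in $\cF_\infty$, the $\sigma$-field generated by all the $\cF_t$.

\textbf{Conclusion.} The event $\Omega_0=\{|I_t|\to0\}$ belongs to $\cF_\infty$. On it, $\theta$ is the limit of the midpoints of $I_t$, so $\phi\mathbf 1_{\Omega_0}$ is $\cF_\infty$-measurable. Taking $H=\Omega_0\cap\{\phi>\vartheta'\}$ shows that $\phi\le\vartheta'$ almost surely on $\Omega_0$.

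If $\Phi_t=O(r^t)$, then $X_t$ and all bins are $O(r^t)$. Almost surely on $\Omega_0$, this contradicts \eqref{eq:facts}, \eqref{eq:choice} and \eqref{eq:freq}. Off $\Omega_0$, it contradicts $2\sigma_t\ge\lambda^t|I_t|$, because $r<\lambda$. \qed

\section{Proofs of Theorem~\ref{thm:lti} and Corollary~\ref{cor:blowup}}\label{app:lti}

Fix a linear controller, a time $t\ge1$ and a radius $\varrho\in(r^2/\lambda,\rho)$. Keep $\lambda_1,q,\ell$ from Appendix~\ref{app:lower}. Extend the controller to complex signals by linearity. For a complex sequence $\Delta$, a number $\mu\ne0$ and $(a,b)\in\mathbb C^2$, run it on
\begin{equation}\label{eq:aux}
\begin{gathered}
\xi_{s+1}=A\xi_s+Bu_s,\quad \xi_0=aq,\qquad
\zeta_{s+1}=\mu\zeta_s+\ell^*Bu_s,\quad \zeta_0=b,\\
y_s=C\xi_s+\sum_{i\ge0}\Delta_iu_{s-1-i}-b\mu^sCq .
\end{gathered}
\end{equation}
Let $D(\Delta,\mu)$ be the determinant of the linear map $(a,b)\mapsto(\ell^*\xi_t,\zeta_t)$. By induction, $u_s$ is a polynomial of degree at most $s$ in the entries of $\Delta$. So $D(\cdot,\mu)$ is a polynomial of degree at most $2t$ in the entries of $\Delta_0,\dots,\Delta_{t-1}$. With $G=Cq\ell^*B$ and $\overline G$ its entrywise conjugate, define
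\[
H_i(\mu)=-\mu^iG-(\varrho^2/\mu)^i\,\overline G,\qquad f_\Delta(\mu)=D(\Delta+H(\mu),\mu).
\]
The sequence $H(\mu)$ is real when $|\mu|=\varrho$.

\begin{lemma}\label{lem:det}
There is a probability measure $\omega$ on the circle $|\mu|=\varrho$, with a density and depending only on $\lambda_1$ and $\varrho$, such that $\int\log|f_\Delta|\,d\omega\ge t\log(\lambda\varrho)$ for every $\Delta$.
\end{lemma}

\begin{proof}
With $\Delta+H(\mu)$ in place of $\Delta$, the output in \eqref{eq:aux} is
\[
y_s=C(\xi_s-q\zeta_s)+\sum_{i\ge0}\big(\Delta_i-(\varrho^2/\mu)^i\overline G\big)u_{s-1-i}.
\]
Take $\xi_s$, $\zeta_s$ and all earlier inputs and outputs as the closed-loop state. Each one-step transition matrix is a polynomial in $1/\mu$, except that $\mu$ is added to the single entry mapping $\zeta_s$ to $\zeta_{s+1}$. All its $2\times2$ minors are therefore Laurent polynomials of degree at most one. By the Cauchy--Binet formula, $\mu^{-t}f_\Delta(\mu)$ is a polynomial in $1/\mu$.

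Now put $\mu=\lambda_1$. The inputs cancel in $\ell^*\xi_s-\zeta_s$, so $\ell^*\xi_t-\zeta_t=\lambda_1^t(a-b)$. If $a=b=1$, induction shows that $y_s=0$, $u_s=0$, $\xi_s=\lambda_1^sq$ and $\zeta_s=\lambda_1^s$. In the coordinates $(a-b,b)$ the map is thus triangular, with both diagonal entries equal to $\lambda_1^t$. Hence $f_\Delta(\lambda_1)=\lambda_1^{2t}$.

The function $\log|\mu^{-t}f_\Delta(\mu)|$ is subharmonic in $1/\mu$. Let $\omega$ be the Poisson measure of the point $1/\lambda_1$ in the disc $|1/\mu|<1/\varrho$. The sub-mean value inequality gives $\int\log|f_\Delta|\,d\omega-t\log\varrho\ge t\log\lambda$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $Z$ be uniform on $[-1,1]^M$, and let $P$ be a nonzero complex polynomial of degree at most $d$. If $z\in\R^M$ has $\sum_i|z_i|\le\delta$, then for every $\theta\in(0,1)$,
\[
\E\log^+\frac{|P(Z+z)|}{|P(Z)|}\le\frac{d\,\delta^\theta}{\theta(1-\theta)^2}.
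\]
\end{lemma}

\begin{proof}
Assume $z\ne0$, and condition on the line $\{Z'+xz:x\in\R\}$ that contains $Z$. The coordinate $x$ of $Z$ is uniform on an interval of some length $\Lambda$. On almost every line, $P$ restricts to a nonzero polynomial with at most $d$ roots $x_l\in\mathbb C$. Then
\[
\log^+\frac{|P(Z+z)|}{|P(Z)|}\le\sum_l\log\Big(1+\frac1{|x-x_l|}\Big)\le\frac1\theta\sum_l|x-x_l|^{-\theta}.
\]
Each $|x-x_l|^{-\theta}$ has conditional mean at most $(2/\Lambda)^\theta/(1-\theta)$. A union bound over coordinates gives $\Prob(\Lambda<y)\le\Prob(Z+yz\notin[-1,1]^M)\le y\delta/2$. Integrating this tail gives $\E(2/\Lambda)^\theta\le\delta^\theta/(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Let $|\mu|=\varrho$. Adding $H(\mu)$ to $\Delta$ shifts the entries of $Z_0,\dots,Z_{t-1}$ by a real vector. Since $\varrho<\rho$, its $1$-norm is at most $c_1/L$, with $c_1\ge1$ independent of $t$, $\mu$ and $L$. The polynomial $D(\cdot,\mu)$ is nonzero unless $\mu$ is one of the finitely many zeros of $f_0$. Define
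\[
W(\Delta)=\int\log^+\frac{|f_\Delta(\mu)|}{|D(\Delta,\mu)|}\,d\omega(\mu).
\]
Apply Lemma~\ref{lem:shift} with $d=2t$ and $\theta=1-1/\log L\ge1/2$. Tonelli's theorem gives $\E W\le4ec_1t\log^2L/L$.

For real $\Delta$, the real and imaginary parts of $(\xi,u,y)$ in \eqref{eq:aux} are closed-loop trajectories of \eqref{eq:plant}. When $(a,b)$ is $(1,0)$ or $(0,1)$, their initial states and measurement noises are bounded by a constant. So $\norm{\xi_s}$ and $\norm{u_s}$ are at most a constant times $J_t$ for $s\le t$. The same holds for $|\zeta_t|$, since $\varrho<1$ and $J_t\ge1$. Thus $|D(\Delta,\mu)|\le(c_2J_t)^2$ on the circle, with $c_2$ independent of $t$, $L$ and the controller.

If $J_t\le r^t/c_2$, Lemma~\ref{lem:det} now gives $W\ge t\log(\lambda\varrho/r^2)$. By Markov's inequality,
\[
\Prob(J_t\le r^t/c_2)\le\frac{4ec_1}{\log(\lambda\varrho/r^2)}\cdot\frac{\log^2L}{L}.
\]
This proves the first claim. If the controller keeps $\Phi_t$ bounded for every bounded noise and initial state, then $\sup_tJ_t<\infty$ by the uniform boundedness principle. In that case $J_t\le r^t/c$ for all large $t$, and Fatou's lemma gives the second claim.
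\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blowup}]
Choose $\rho_1\in(r^2/\lambda,\rho)$. Apply Theorem~\ref{thm:lti} to the scalar unstable part $(\lambda,1,1)$ and the rate $\rho_1$. Fix $L$ so large that its probability bound is below one.

Consider $(\xi,\chi,z)\in\R\times\R\times\R^{n-2}$. Here $\xi_{t+1}=\lambda\xi_t+u_t$, the coordinate $\chi_t$ is pure noise, and $z_{t,i}=\rho^iu_{t-1-i}$ for $0\le i\le n-3$ is a damped delay line. For $|\Delta_i|\le L\rho_1^i$ and $\varsigma=\pm1$, let the observed state be
\[
x_t=\Big(\xi_t+\varsigma\chi_t+\sum_{i=0}^{n-3}\Delta_i\rho^{-i}z_{t,i},\ \chi_t,\ z_t\Big).
\]
Since $\rho_1<\rho$, this change of coordinates and its inverse are bounded independently of $n$. So $x_t$ obeys an LTI system \eqref{eq:full} with the stated unstable part and bounds.

A linear state-feedback controller defines a linear output-feedback controller: feed it $(y_t,0,z_t)$, computing $z_t$ from past inputs. By Theorem~\ref{thm:lti}, there are $\Delta$, $\xi_0$ and $v$ for which the latter has $\Phi_s\ge r^{n-2}/c$ at some $s\le n-2$. Only lags up to $n-3$ matter by then.

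Run the state-feedback controller on the two systems $(\Delta,\varsigma)$, $\varsigma=\pm1$, with this $\xi_0$ and with $\chi_t=\varsigma v_t$. The average of the two runs has $\chi=0$, and its first coordinate contains the term $v_t$. By linearity, this average is the output-feedback trajectory up to time $n-2$. Hence $|\xi_s|+|u_s|\ge r^{n-2}/c$ in one of the two runs. Now $|u_s|\le\norm{x_{s+1}}$, and $|\xi_s|$ is at most a constant times $\norm{x_s}$. Dividing the initial state and the noise by $3$ makes their norms at most one, and enlarging $c$ finishes the proof.
\end{proof}

\section{Indexing}\label{app:index}

\begin{center}\small
\begin{tabular}{lll}
\toprule
\textbf{Symbol} & \textbf{Appearance} & \textbf{Explanation}\\
\midrule
$L,\rho$ & \eqref{eq:bounds} & Gain and decay rate of the stable part.\\
$\lambda,\kappa,\nu$ & Assumption~\ref{as:1} & Growth rate, conditioning and window length of the unstable part.\\
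$\cJ,\cJ_j$ & Sections 2 and~\ref{sec:hop} & Lags that may be learned, and those that Algorithm~\ref{alg} learns.\\
$\tau,N$ & Section~\ref{sec:hop} & Waiting time and length of a hop.\\
$h,T,\alpha$ & Algorithm~\ref{alg} & Extrapolation distance, experiment length and amplitude ratio.\\
$\Gamma,\epsilon$ & Theorem~\ref{thm:main}, Step 1 & Common norm bound and target accuracy.\\
$\gamma_j,r_j$ & Section 4 & Noise exponent below the threshold and growth rate above it.\\
$\sigma_t,\delta_t,V_t$ & \eqref{eq:bins}, Lemma~\ref{lem:volume} & Smallest bin, uncertainty and potential in the lower bounds.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
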